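# On the Phase Transition of Wilks' Phenomenon without Normality

Claude

*Autonomous unpublished manuscript*

**Summary.** For normal data, the dimensions at which Wilks' theorem and its Bartlett correction break down are known for the classical one-sample tests. We give necessary and sufficient conditions for the same chi-squared approximations under any distribution whose one-dimensional projections have bounded moments of some order $q>4$. No independence of coordinates, ellipticity or concentration of quadratic forms is assumed. For the two tests involving the covariance matrix, validity is equivalent to three conditions: no outlying norms, an averaged information identity, and a balance between dimension and kurtosis. Over distributions with normal moments up to order four, the known boundaries $n^{1/2}$ and $n^{2/3}$ become exactly $n^{\min(1/2,\,1-4/q)}$ and $n^{\min(2/3,\,1-4/q)}$.

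## 1. Introduction

Likelihood ratio tests for a mean vector or a covariance matrix are derived under normality and usually calibrated by Wilks' chi-squared limit, often after a Bartlett correction. In practice the dimension $p$ may be large and the data non-normal. For fixed $p$ the effect of non-normality is classical: the limit becomes a weighted sum of chi-squared variables (Kent, 1982).

For growing $p$, Portnoy (1988) showed that $p=o(n^{2/3})$ suffices in regular exponential families. Bai et al. (2009) and Jiang and Yang (2013) found normal limits when $p$ is proportional to the sample size $n$. He, Meng, Zeng and Xu (2020, Theorem 1) located the transition for normal data: the chi-squared approximation holds if and only if $p=o(n^d)$. For the mean test $d=2/3$, or $4/5$ after the Bartlett correction. For the sphericity and joint tests $d=1/2$, or $2/3$ after the correction. Their proof rests on exact moment formulae that require normality.

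Most high-dimensional results for non-normal data assume independent components (Pan and Zhou, 2011; Wang and Yao, 2013; Dörnemann, 2022; Li, Pan and Zhou, 2026) or ellipticity (Hu et al., 2019). Three recent papers are closest to the present one.

- Yin (2024) gives a normal limit for the identity test at arbitrary growth rates, for independent components.
- Yin and Zhou (2026) allow dependent coordinates within the Marchenko–Pastur framework. For sphericity their correction is a single scalar measuring the fluctuation of the squared norm, which anticipates the kurtosis term below.
- Shen and Xu (2026, Lemma 3) prove a normal limit for the uncentred Hotelling statistic for sub-Gaussian vectors when $p^3\log^2n=o(n^2)$.

These three papers give sufficient conditions for limit theorems. They do not decide, for a given sequence of dimensions and distributions, whether Wilks' approximation holds. We decide this under a single moment assumption, and recover the theorem of He et al. as the normal case. The main contribution concerns the two covariance tests. It rests on an expansion of the log-determinant that remains valid when the norm of an observation does not concentrate. The mean test is easier and is included to complete the picture.

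## 2. Results of One-Sample Tests

Let $x_1,\dots,x_n$ be independent copies of $x\in\mathbb R^p$, with $n>p+1$. Both $p$ and the law of $x$ may depend on $n$. We consider tests of

- (I) a specified mean;
- (II) sphericity of the covariance matrix, with $p\ge2$;
- (III) a specified mean and covariance matrix.

By invariance, under each null hypothesis we may take $Ex=0$ and $Exx^{\mathrm T}=I$. The only further assumption is that, for some $q>4$,
$$\sup_n\ \sup_{|e|=1}E|e^{\mathrm T}x|^q<\infty. \tag{M}$$

Put $s=\sum_i x_i$, $W=\sum_i x_ix_i^{\mathrm T}$ and $A=W-ss^{\mathrm T}/n$. The statistics $T=-2\log\Lambda_n$ are
$$
\begin{aligned}
T_{\rm I}&=-n\log(\det A/\det W),\\
T_{\rm II}&=(n-1)\{p\log(\operatorname{tr}A/p)-\log\det A\},\\
T_{\rm III}&=\operatorname{tr}W-np-n\log\det(A/n),
\end{aligned}
$$
with $T=\infty$ when $A$ is singular. Write $D=|x|^2-p$ and $Y=xx^{\mathrm T}-I$. The degrees of freedom $f$, Bartlett factor $\rho$ and normal-theory score $\psi$ are as follows.

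| Test | $f$ | $1-\rho$ | $\psi$ |
|---|---|---|---|
| (I) | $p$ | $(p+2)/(2n)$ | $x$ |
| (II) | $(p-1)(p+2)/2$ | $(2p^2+p+2)/\{6p(n-1)\}$ | $(Y-DI/p)/\sqrt2$ |
| (III) | $p(p+3)/2$ | $(2p^2+9p+11)/\{6n(p+3)\}$ | $(x,\ Y/\sqrt2)$ |

Matrices carry the trace inner product, so $\psi$ lies in a Euclidean space of dimension $f$. Let $\Gamma=\operatorname{cov}(\psi)$, which equals $I_f$ for normal data. Define
$$\gamma=E(|x|^2x),\qquad \kappa=E\min(D^2/p,\,n)-2 .$$
Here $\gamma$ is the skewness vector of Móri, Rohatgi and Székely (1993). Without the truncation, $p\kappa$ would be the excess kurtosis of Mardia (1970).

Set $\eta_1=1$ and $\eta_2=\rho$, and let $\chi_f^2(\alpha)$ be the upper $\alpha$-quantile of $\chi^2_f$. For $j=1,2$, the approximation is *valid* if
$$\sup_{0<\alpha<1}\big|\operatorname{pr}\{\eta_jT>\chi^2_f(\alpha)\}-\alpha\big|\to0. \tag{1}$$

**Theorem 1.** *Assume the null hypothesis and* (M). *For test* (I) *put*
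$$\vartheta_1=\frac{p^2/2+|\gamma|^2}{n\sqrt{2p}},\qquad \vartheta_2=\frac{p^3/(12n)+|\gamma|^2}{n\sqrt{2p}},$$
*and for tests* (II) *and* (III) *put*
$$\vartheta_1=\frac\kappa2+\frac{p^2}{6n},\qquad \vartheta_2=\frac\kappa2+\frac{p^3}{36n^2}.$$

(i) *For test* (I), (1) *holds if and only if $\vartheta_j\to0$.*

(ii) *For tests* (II) *and* (III), (1) *holds if and only if $\vartheta_j\to0$ and*
$$n\operatorname{pr}(D^2>\epsilon np)\to0\quad\text{for every }\epsilon>0, \tag{C1}$$
$$\|\Gamma-I_f\|_F/p\to0. \tag{C2}$$

For normal data, $\gamma=0$, $\kappa\to0$, and (C1) and (C2) hold. Theorem 1 then returns all six boundaries of He et al., without their assumption $n-p\to\infty$.

Condition (C1) excludes single observations that move $T$ by a fixed fraction of its nominal standard deviation. Condition (C2) asks for the information identity only on average over the $f$ directions. The theorem also shows exactly how heavy tails move the boundaries.

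**Corollary 1.** *Fix $q>4$ and a sequence $p=p_n$, and let $d_1=1/2$ and $d_2=2/3$. Consider all sequences of laws that satisfy* (M) *and have the same mixed moments as $N(0,I)$ up to order four. For test* (II) *or* (III), (1) *holds for every such sequence if and only if*
$$p=o\big(n^{\min(d_j,\,1-4/q)}\big).$$

Thus the normal boundary is universal in this class exactly when $q\ge8$ without the Bartlett correction, and $q\ge12$ with it.

The next result gives the asymptotic size. Let $\bar\Phi$ be the standard normal tail function and $\bar\Phi(z_\alpha)=\alpha$.

**Theorem 2.** *Assume the null hypothesis,* (M), *$p\to\infty$ and $p/n\to0$. For tests* (II) *and* (III), *assume also* (C1) *and* (C2). *Then, for each $\alpha\in(0,1)$,*
$$\operatorname{pr}\{\eta_jT>\chi^2_f(\alpha)\}=\bar\Phi(z_\alpha-\vartheta_j)+o(1).$$

For the covariance tests, both theorems come from an expansion that needs neither (C1) nor (C2). Let $\phi(t)=t-\log(1+t)$ and
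$$\Delta_n=n\sum_{k=1}^{p-1}\phi(-k/n),\qquad \Xi=n\sum_{i=1}^n\phi(D_i/n),\qquad U=\frac1{2n}\sum_{i\ne k}\operatorname{tr}(Y_iY_k).$$

**Theorem 3.** *Assume the null hypothesis,* (M), *$p\to\infty$ and $p/n\to0$. For tests* (II) *and* (III),
$$T=f+\Delta_n+(\Xi-p)+U+o_P(p+\Xi).$$

## 3. Examples

*Independent coordinates.* Suppose the coordinates are independent with bounded $q$th moments, and $p\to\infty$. Rosenthal's inequality gives (M) and $E|D|^{q/2}=O(p^{q/4})$, and a direct calculation gives $\|\Gamma-I_f\|_F^2=O(p)$. So (C1) and (C2) hold, and $\kappa$ is the average excess kurtosis up to $o(1)$.

For random signs, $\kappa=-2$. Tests (II) and (III) are then valid if and only if $p^2/n\to6$, or $p^3/n^2\to36$ after the Bartlett correction. Validity is therefore not monotone in the dimension.

*Normal norms are not enough.* Let $p\to\infty$ through even values, and split $\mathbb R^p$ into two orthogonal subspaces of equal dimension. Choose one at random and give $x$ a uniform direction in it, with an independent $|x|^2\sim\chi^2_p$. Then (M) and (C1) hold and $\kappa\to0$. However, $E(x_1^{\mathrm T}x_2)^4\sim6p^2$, so $\operatorname{tr}\Gamma^2\sim5f/2$. Condition (C2) fails however slowly $p$ grows.

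*Skewness can cancel the Bartlett gain.* Let $x=r(1,\varepsilon_2,\dots,\varepsilon_p)^{\mathrm T}$, where the $\varepsilon_k$ are independent signs. Let $r$ be independent of them, with a fixed bounded law satisfying $Er=0$, $Er^2=1$ and $Er^3\neq0$. Then $|\gamma|=p|Er^3|$, and the boundary for test (I) is $n^{2/3}$ with or without the correction.

## 4. Discussion

The normal phase transition is a special case of a balance between a dimension term and a skewness or kurtosis term. For the covariance tests, outlying norms and failure of the averaged information identity are the only other obstructions under (M).

The results are asymptotic and give no convergence rates. We do not treat the multiple-sample and independence tests, or laws outside (M). The proofs follow: Section A treats problem (III), Section B the other problems, and Section C the lemmas.

## A. Proof Illustration with Problem (III)

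### A.1. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_r$ for the $L^r$ norm, and $C,c$ for positive constants independent of $n$. Put $V=ED^2$ and $\xi=n\phi(D/n)$, so that $\Xi=\sum_i\xi_i$.

By (M), Minkowski's inequality and Markov's inequality,
$$\big\||x|^2\big\|_{q/2}\le Cp,\qquad \|x_1^{\mathrm T}x_2\|_q\le C\sqrt p,\qquad E(D^2;D^2>\epsilon np)\le C_\epsilon\, p^2(p/n)^{q/4-1}. \tag{A1}$$
Hence $\operatorname{tr}(Y_1Y_2)=(x_1^{\mathrm T}x_2)^2-|x_1|^2-|x_2|^2+p$ has $L^{q/2}$ norm $O(p)$. If $p\le n/2$, then $D/n\ge-1/2$ and
$$c\min(D^2,n^2)/n\le\xi\le D^2/n. \tag{A2}$$

We use the Efron–Stein inequality in the following form. If $Z$ is a symmetric function of $m$ independent, identically distributed variables and $Z'$ does not involve the last one, then $\operatorname{var}Z\le mE(Z-Z')^2$.

Call a law *isotropic* if it satisfies (M) and $Exx^{\mathrm T}=I$; it need not be centred. Extend the sample to an infinite sequence independent of $x$, and define
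$$S_m=\frac1m\sum_{i\le m}x_ix_i^{\mathrm T},\qquad G_m=(mS_m+n^{-1}I)^{-1},\qquad R_m=mG_m,\qquad \bar R_m=ER_m,$$
$$h_m=x^{\mathrm T}G_mx,\qquad v_m=p+E\min(D^2,m^2).$$

**Lemma 1.** *Let the law be isotropic and $p=o(n)$. For large $n$, uniformly in $m\ge n/2$ and $|e|=1$:*

(a) *For fixed $\delta\in(0,1)$, $\operatorname{pr}\{\lambda_{\min}(S_m)<1-\delta\}\le \exp(-c_\delta m)$. Also $E\|R_m\|^r=O(1)$ for each $r>0$.*

(b) *$\|e^{\mathrm T}(R_m-\bar R_m)e\|_2=O(m^{-1/2})$ and $\|e^{\mathrm T}(R_m-\bar R_m+S_m-I)e\|_2=o(m^{-1/2})$.*

(c) *There are numbers $c_m=1+O(p/m)$ with $\|\bar R_m-c_mI\|=O(\sqrt{v_m}/m)$.*

For $z\in\mathbb R^p$ with $D(z)=|z|^2-p$, for $w\ge0$ and for $m'=m+O(1)$, we have
$$\log(1+w/m)=\log(1+c_mp/m)+\log\{1+D(z)/m'\}+r_1+r_2, \tag{A3}$$
where
$$|r_1|\le \frac{Cp\min\{|D(z)|,m\}}{m^2},\qquad r_2=\log\frac{m+w}{m+c_m|z|^2}.$$
Indeed, $(m+c_m|z|^2)/(m+c_mp)=1+D(z)/m^*$ with $m^*=m/c_m+p=m+O(p)$. The bound on $r_1$ follows from $|\partial_t\log(1+D/t)|=|D|/\{t(t+D)\}$ and $D\ge-p$.

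Finally, put
$$T_0=\operatorname{tr}W-np-n\log\det(W/n),\qquad \mu_n=-n\sum_{k=1}^{p-1}\log(1-k/n)=\frac{p(p-1)}2+\Delta_n .$$
Then $T_{\rm III}=T_0+T_{\rm I}$.

### A.2. An expansion on a deterministic scale

**Proposition 1.** *For an isotropic law and $p=o(n)$,*
$$T_0=\mu_n+\Xi+U+o_P(p+E\Xi).$$

*Proof.* Let $\tilde T_0=\operatorname{tr}W-np+n\log\det R_n$. By Lemma 1(a), $T_0-\tilde T_0=O_P(p/n)$. We bound the mean and variance of $Z=\tilde T_0-\mu_n-\Xi-U$.

*Step 1: the mean.* Put $L_m=-E\log\det R_m$, so that $E\tilde T_0=-nL_n$. The inequality $\log t\le t-1$ gives
$$p-\operatorname{tr}\bar R_m\le L_m\le p/(nm).$$
By Lemma 1(c), $L_m\to0$ as $m\to\infty$ with $n$ fixed. The rank-one determinant formula therefore gives
$$-L_n=\sum_{m\ge n}\{E\log(1+h_m)-p\log(1+1/m)\}. \tag{A4}$$
By the Sherman–Morrison formula and exchangeability,
$$a_m:=E\frac1{1+h_m}=1-E(x_{m+1}^{\mathrm T}G_{m+1}x_{m+1})=1-\frac p{m+1}+O\Big(\frac p{nm^2}\Big). \tag{A5}$$

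Let $\ell=\log\{(1+h_m)/(1+c_mp/m)\}$ and $\ell_0=\log(1+D/m)$. Both are at least $-1$ for large $n$. Apply (A3) with $z=x$ and $w=x^{\mathrm T}R_mx$, noting that $|r_2|\le|x^{\mathrm T}(R_m-c_mI)x|/m$. Lemma 1(b,c), used conditionally on $x$, gives
$$\|\ell-\ell_0\|_2\le C(p/m)^{1/2}\sqrt{v_m}/m .$$

With $g(t)=\exp(-t)-1+t$, we have the identity
$$E\log(1+h_m)+\log a_m=Eg(\ell)-\phi\{E\exp(-\ell)-1\}. \tag{A6}$$
The derivative $g'(\ell_0)=D/(m+D)$ has $L^2$ norm $O(\sqrt{v_m}/m)$, and $g''$ is bounded on $[-1,\infty)$. Hence $Eg(\ell)=Eg(\ell_0)+o(v_m/m^2)$.

Since $ED=0$, the Cauchy–Schwarz inequality gives
$$E\exp(-\ell_0)-1=E\Big(\frac Dm\cdot\frac D{m+D}\Big)=O\Big(\frac pm\cdot\frac{\sqrt{v_m}}m\Big).$$
So the last term of (A6) is $o(v_m/m^2)$. Moreover $g(\ell_0)\ge c\min(1,D^2/m^2)$. Thus (A6) equals
$$\{1+o(1)\}Eg(\ell_0)+o(p/m^2),$$
uniformly in $m\ge n$.

As a function of real $m$, the quantity $g(\ell_0)=\log(1+D/m)-D/(m+D)$ is decreasing and equals $-\partial_m\{m\phi(D/m)\}$. At $m=n$ it is at most $2\phi(D/n)$. Comparing the sum with the integral,
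$$\xi\le\sum_{m\ge n}g(\ell_0)\le(1+2/n)\xi .$$
Telescoping the products $\prod_{k<p}(1-k/m)$ gives
$$\sum_{m\ge n}\Big\{-\log\Big(1-\frac p{m+1}\Big)-p\log\Big(1+\frac1m\Big)\Big\}=\frac{\mu_n}n.$$
Substituting in (A4), and using (A5) and $EU=0$, we obtain $EZ=o(p+E\Xi)$.

*Step 2: the variance.* Take $m=n-1$, $m'=n$ and $x=x_n$ in (A3), and drop the subscript $m$. Up to terms not involving $x_n$, the variable $-Z$ equals
$$nr_1+nr_2+(m/n)\,x^{\mathrm T}(S-I)x .$$
By the mean value theorem, $nr_2=\varrho\,x^{\mathrm T}(R-c_mI)x$, where $0<\varrho\le2$ and $\varrho\to1$ in probability. The last display is therefore
$$nr_1+\varrho\,x^{\mathrm T}(\bar R-c_mI)x+\varrho\,x^{\mathrm T}(R-\bar R+S-I)x+(m/n-\varrho)\,x^{\mathrm T}(S-I)x .$$

The first two terms have $L^2$ norm $O(p\sqrt v/n)$. The third has $L^2$ norm $o(p/\sqrt n)$ by Lemma 1(b). For the fourth, the Marcinkiewicz–Zygmund inequality, applied conditionally on $x$, gives $\|x^{\mathrm T}(S-I)x\|_{q/2}=O(p/\sqrt n)$. Since $q/2>2$, Hölder's inequality shows that this term is also $o(p/\sqrt n)$ in $L^2$.

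The Efron–Stein inequality now gives $\operatorname{var}Z=O(p^2v/n)+o(p^2)=o(v^2)$. By (A2), $v\le p+CE\Xi$. ∎

### A.3. Proof of Theorem 3 (III)

Values of $x$ too rare to appear in the sample can make $E\Xi$ much larger than $\Xi$. We remove them by a coupling.

Let $\mathcal B\subset\mathbb R^p$ have probability $\pi=O(1/n)$. Generate independently:

- a sample $x_1',\dots,x_n'$ from the law of $x$ given $x\notin\mathcal B$;
- a set $J$ containing each index independently with probability $\pi$;
- draws from the law of $x$ given $x\in\mathcal B$.

Obtain the sample $(x_i)$ by replacing $x_i'$ with such a draw for each $i\in J$. Put $\Sigma'=Ex_1'x_1'^{\mathrm T}$ and $y_i=\Sigma'^{-1/2}x_i'$. An argument, as in $T_0(y)$, indicates the sample used.

**Lemma 2.** *Let $p=o(n)$. Then $\|\Sigma'-I\|=o(n^{-1/2})$, the law of $y_1$ is isotropic, and*
$$U(x)-U(y)=o_P(p),\qquad T_0(x')-T_0(y)=o_P(p),\qquad E\big\{\Xi(x')^{1/2}-\Xi(y)^{1/2}\big\}^2=o(p).$$

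Fix $L\ge2$. Let $\lambda$ be the smallest number $\lambda\ge p$ with $nE\min(1,\xi/\lambda)\le L$, and take $\mathcal B=\{\xi>\lambda\}$. Then $n\pi\le L$ and, for large $n$, $E\Xi(x')\le2L\lambda$. By (A2), $\lambda\le Cp^2$. Lemma 2 gives $E\Xi(y)=O(\lambda)$. Together with Proposition 1 for the sample $y$, it yields
$$T_0(x')=\mu_n+\Xi(x')+U(x)+o_P(\lambda). \tag{A7}$$
We claim that
$$T_0(x)-\Xi(x)=T_0(x')-\Xi(x')+o_P\{\lambda+\Xi(x)\}. \tag{A8}$$

This is trivial if $n\pi\to0$, so along subsequences we may assume $\pi\ge c/n$. Since $E|J|\le L$, it suffices to condition on $|J|=k$ for fixed $k$. Let $m=n-k$ and $W^\circ=\sum_{i\notin J}x_i'x_i'^{\mathrm T}$. Let $z_1,\dots,z_k$ be the remaining observations of either sample. They are independent of each other and of $W^\circ$.

Put $H_{il}=z_i^{\mathrm T}(W^\circ)^{-1}z_l$. Apart from terms common to the two samples, $T_0-\Xi$ equals
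$$n\sum_{i\le k}\log\{1+D(z_i)/n\}-n\log\det(I_k+H). \tag{A9}$$

By Hölder's inequality, $\|Ez_1z_1^{\mathrm T}\|\le C\pi^{-2/q}=o(\sqrt n)$ for either sample. So, for $i\ne l$,
$$E(H_{il}^2\mid W^\circ)\le p\,\|Ez_1z_1^{\mathrm T}\|^2\,\|(W^\circ)^{-1}\|^2=o_P(p/n).$$
After $I_k+H$ is scaled to have unit diagonal, its off-diagonal entries affect the determinant only at second order. Hence
$$n\log\det(I_k+H)=n\sum_{i\le k}\log(1+H_{ii})+o_P(p).$$

Now form $R_m$ from the $y_i$ with $i\notin J$. Then $\|m(W^\circ)^{-1}-R_m\|=o_P(n^{-1/2})$ and $v_m=O(\lambda)$. Lemma 1(b,c), used conditionally on $z_i$, gives
$$mH_{ii}=|z_i|^2\big\{c_m+O_P(n^{-1/2}+\sqrt\lambda/n)\big\}.$$
Apply (A3) with $w=mH_{ii}$ and $m'=n$. By (A2), both $\min\{|D(z_i)|,n\}$ and $\min(|z_i|^2,n)$ are at most $C[n\{p+\xi(z_i)\}]^{1/2}$. Since $p\to\infty$ and $p=o(n)$,
$$n(|r_1|+|r_2|)=O_P\Big[\{p+\xi(z_i)\}^{1/2}\big(p/\sqrt n+1+\sqrt{\lambda/n}\big)\Big]=o_P\{\lambda+\xi(z_i)\}.$$
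We have $\xi(x_i')\le\lambda$ and $\xi(x_i)\le\Xi(x)$. So for both samples, (A9) equals $-nk\log(1+c_mp/m)+o_P\{\lambda+\Xi(x)\}$. This proves (A8).

If $\lambda>p$, then $\sum_i\min(1,\xi_i/\lambda)$ has mean $L$ and variance at most $L$. In all cases, therefore, $\lambda\le p+\Xi$ with probability at least $1-L/(L-1)^2$. As $L$ is arbitrary, (A7) and (A8) give
$$T_0=\mu_n+\Xi+U+o_P(p+\Xi). \tag{A10}$$

Section B.2 shows, without using the present argument, that $T_{\rm I}=p+o_P(p)$. Since $T_{\rm III}=T_0+T_{\rm I}$ and $f=p(p-1)/2+2p$, Theorem 3 follows. ∎

### A.4. Proof of Theorems 1 and 2 (III)

**Lemma 3.** *Let $\psi_1,\dots,\psi_n$ be independent copies of a centred vector in $\mathbb R^f$ with covariance $\Gamma$. Suppose $\|\langle\psi_1,\psi_2\rangle\|_r=O(\sqrt f)$ for some fixed $r>2$, and put $U_\psi=n^{-1}\sum_{i\ne k}\langle\psi_i,\psi_k\rangle$. Then*
$$EU_\psi^2=2(1-1/n)\operatorname{tr}\Gamma^2,\qquad \|U_\psi\|_r=O(\sqrt f).$$
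*If also $f\to\infty$ and $\|\Gamma-I_f\|_F=o(\sqrt f)$, then $U_\psi/\sqrt{2f}\to N(0,1)$ in distribution.*

By (A1), the lemma applies with $r=q/2$ to each of the three scores. It also applies to $Y/\sqrt2$, so $\|U\|_{q/2}=O(p)$. For test (III), the kernels of $U_\psi$ and $U$ differ by $x_1^{\mathrm T}x_2$, and
$$\operatorname{tr}\Gamma=f+(V-2p)/2,\qquad \|U_\psi-U\|_2=O(\sqrt p). \tag{A11}$$

Both sides of the equivalence in Theorem 1 are convergence statements. Passing to subsequences, we need only consider three cases.

**Case 1: $p$ is constant.** A Taylor expansion gives $\eta_jT=|n^{-1/2}\sum_i\psi_i|^2+o_P(1)$. Along a further subsequence, $\Gamma\to\Gamma_\infty$. By Lyapunov's theorem, $\eta_jT$ converges in distribution to $|N(0,\Gamma_\infty)|^2$.

This limit has mean $\operatorname{tr}\Gamma_\infty$ and variance $2\operatorname{tr}\Gamma_\infty^2$. It is therefore $\chi^2_f$ exactly when $\Gamma_\infty=I_f$, so (1) is equivalent to (C2). By (A1), condition (C1) is automatic. By (A1) and (A11), condition (C2) implies $\kappa\to0$, and hence $\vartheta_j\to0$.

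**Case 2: $p\to\infty$ and $p/n\to0$.** Here $2f\sim p^2$, so (1) means that $Z_n=(\eta_jT-f)/p\to N(0,1)$. We have
$$\Delta_n=\frac{p^3}{6n}+\frac{p^4}{12n^2}+O\Big(\frac{p^2}n+\frac{p^5}{n^3}\Big),\qquad 1-\rho=\frac p{3n}+O\Big(\frac1n\Big).$$
With $\delta_1=p^3/(6n)$ and $\delta_2=p^4/(36n^2)$, Theorem 3 gives
$$pZ_n=\delta_j+\Xi-p+U+o_P(p+\Xi+\delta_j). \tag{A12}$$

Put
$$\tau=E\min(D^2,np)=p(\kappa+2),\qquad \Xi^\circ=\frac1{2n}\sum_i\min(D_i^2,np).$$
Then $E\Xi^\circ=\tau/2$ and $\operatorname{var}\Xi^\circ\le p\tau$, while $\Xi^\circ\le C\Xi$ by (A2). Using also (A1),
$$\tau=O_P(p+\Xi),\qquad V=\tau+o(p^2). \tag{A13}$$

Suppose that (C1) holds and $\tau+\delta_j=O(p)$. With probability tending to one, $\max_iD_i^2\le np=o(n^2)$, and then $\Xi=\{1+o(1)\}\Xi^\circ$. Also, for every $\epsilon>0$,
$$\operatorname{var}\Xi^\circ\le\epsilon p\tau+np^2\operatorname{pr}(D^2>\epsilon np).$$
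Hence $\Xi=\tau/2+o_P(p)$, and (A11) and (A12) give
$$Z_n=\vartheta_j+U_\psi/p+o_P(1). \tag{A14}$$

*Sufficiency and Theorem 2.* Assume (C1) and (C2). If $\vartheta_j$ is bounded, then $\tau+\delta_j=O(p)$, and (A14) and Lemma 3 give $Z_n-\vartheta_j\to N(0,1)$. If $\vartheta_j\to\infty$, then (A12) and (A13) give $Z_n\to\infty$ in probability. Since $\vartheta_j\ge-1$, these possibilities suffice along subsequences.

*Necessity.* Suppose $Z_n\to N(0,1)$. The terms $\delta_j$ and $\Xi$ are nonnegative, and $U=O_P(p)$. So (A12) forces $\delta_j=O(p)$ and $\Xi=O_P(p)$. By (A13), $\tau=O(p)$ and $V=o(p^2)$.

Fix $\epsilon\in(0,1)$ and use the coupling with $\mathcal B=\{D^2>\epsilon np\}$. This is allowed because $n\pi\le\tau/(\epsilon p)=O(1)$. By (A2), each observation in $\mathcal B$ has $\xi\ge c\epsilon p$. Hence (A12) and Lemma 2 give
$$Z_n\ge c\epsilon|J|-1+U(y)/p-o_P(1).$$
The variable $U(y)$ is independent of $J$, and $U(y)/p\ge-C$ with probability at least $1/2$.

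If $n\pi\to\nu>0$ along a subsequence, then $|J|$ has a Poisson limit. It follows that
$$\bar\Phi(c\epsilon k-C-2)\ge \exp(-\nu)\,\nu^k/(2\,k!)\qquad\text{for every }k.$$
This is false for large $k$, because the logarithm of the left side is of order $-k^2$ and that of the right side is of order $-k\log k$. Thus (C1) holds, and so does (A14).

The variables $\vartheta_j+U_\psi/p$ are bounded in $L^{q/2}$, so their first two moments converge to those of $N(0,1)$. Hence $\vartheta_j\to0$ and $\operatorname{tr}\Gamma^2=f+o(p^2)$. By (A11), $\operatorname{tr}\Gamma=f+o(p^2)$ as well. Therefore
$$\|\Gamma-I_f\|_F^2=\operatorname{tr}\Gamma^2-2\operatorname{tr}\Gamma+f=o(p^2),$$
which is (C2).

**Case 3: $p/n\to\omega\in(0,1]$.** Here $\vartheta_j\to\infty$, so we must show that (1) fails. The Cauchy–Binet formula gives the classical identity $E\det W=n!/(n-p)!$ whenever $Exx^{\mathrm T}=I$. By Markov's inequality,
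$$-n\log\det(A/n)\ge-n\log\det(W/n)\ge\mu_n-O_P(n).$$
Both $\operatorname{tr}W$ and $\operatorname{tr}A$ equal $np\{1+o_P(1)\}$. Hence $T/n^2\ge F(\omega)-o_P(1)$, where
$$F(\omega)=-\int_0^\omega\log(1-t)\,dt=\sum_{k\ge2}\frac{\omega^k}{k(k-1)}.$$
Now $\lim\eta_j\ge1-\omega/3$, and
$$\Big(1-\frac\omega3\Big)F(\omega)=\frac{\omega^2}2+\sum_{k\ge4}\frac{2(k-3)\,\omega^k}{3k(k-1)(k-2)}>\frac{\omega^2}2=\lim\frac f{n^2}.$$
So at every fixed level the rejection probability tends to one. ∎

## B. Proofs of Other Problems

### B.1. Testing sphericity

Put $\zeta=\operatorname{tr}A/(np)-1$. Direct calculation gives
$$\frac n{n-1}T_{\rm II}=T_0+T_{\rm I}-|s|^2/n-np\,\phi(\zeta).$$
Let $p\to\infty$ and $p=o(n)$. A variance calculation gives $|s|^2/n=p+o_P(p)$, so $T_{\rm I}-|s|^2/n=o_P(p)$. Also
$$np\zeta=\sum_iD_i-|s|^2/n=O_P(\sqrt{nV}+p).$$
By (A13), $np\,\phi(\zeta)=O_P(V/p+1)=o_P(p+\Xi)$. The derivation of (A13) did not use Theorem 3. The factor $n/(n-1)$ contributes $O_P\{(p^2+\Xi)/n\}=o_P(p+\Xi)$. Since $f=p(p-1)/2+p-1$, Theorem 3 follows from (A10).

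The kernels of $U_\psi$ and $U$ now differ by $D_1D_2/(2p)$. So (A11) is replaced by
$$\operatorname{tr}\Gamma=f+(1-1/p)(V-2p)/2,\qquad \|U_\psi-U\|_2=O(V/p).$$
Section A.4 compares $U_\psi$ with $U$ only when $\tau=O(p)$, and then $V/p=o(p)$. Again $1-\rho=p/(3n)+O(1/n)$. All three cases of Section A.4 therefore apply unchanged. ∎

### B.2. Testing the mean

We have $T_{\rm I}=-n\log(1-Q/n)$ with $Q=s^{\mathrm T}W^{-1}s$. Also $|\gamma|\le Cp$. For constant $p$, both (1) and $\vartheta_j\to0$ hold, the former by Lyapunov's theorem.

**The mean of $Q$.** Let $\tilde Q=s^{\mathrm T}G_ns$. Then
$$E\tilde Q=E\operatorname{tr}(G_nW)+b,\qquad b=n(n-1)E(x_{n-1}^{\mathrm T}G_nx_n).$$
Put $G=G_{n-2}$, $g=x_{n-1}^{\mathrm T}Gx_n$, $h=x_{n-1}^{\mathrm T}Gx_{n-1}$ and $h'=x_n^{\mathrm T}Gx_n$. Then $g^2\le hh'$, and the Woodbury formula gives
$$x_{n-1}^{\mathrm T}G_nx_n=\frac g{(1+h)(1+h')-g^2}=\sum_{k\ge0}\frac{g^{2k+1}}{\{(1+h)(1+h')\}^{k+1}}. \tag{B1}$$
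The series is dominated by $|g|$. Given $G$, the expectation of its $k$th term is the squared norm of
$$E\big\{(G^{1/2}x_{n-1})^{\otimes(2k+1)}(1+h)^{-k-1}\mid G\big\}.$$
So $b\ge0$. This holds with any positive ridge in place of $n^{-1}$. Letting the ridge tend to zero gives
$$E(s^{\mathrm T}W^+s)\ge E\operatorname{rank}W, \tag{B2}$$
where $W^+$ is the Moore–Penrose inverse.

**The case $p/n\to\omega\in(0,1]$.** Here $\vartheta_j\to\infty$. Suppose (1) holds. Then $W$ is nonsingular with probability tending to one, and $\eta_jT_{\rm I}/p\to1$ in probability. So $s^{\mathrm T}W^+s/n$, which lies in $[0,1]$, converges in probability to a constant at most
$$1-\exp\{-\omega/(1-\omega/2)\}<\omega.$$
This contradicts (B2).

**The case $p\to\infty$, $p=o(n)$.** The terms with $k\ge1$ in (B1) sum to at most $|g|^3$ in absolute value. They contribute $O(p^{3/2}/n)=o(\sqrt p)$ to $b$.

Write $m=n-2$ and $R=R_m$. The term $k=0$ has expectation $E(a^{\mathrm T}Ga)$, where $a=E\{x/(1+h_m)\mid G\}$. Since $Ex=0$,
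$$-ma=\gamma+E\{x\,x^{\mathrm T}(R-I)x\mid G\}-mE\{x\,h_m^2/(1+h_m)\mid G\}.$$
By Bessel's inequality and Lemma 1, the second term has $L^2$ norm at most
$$\|x^{\mathrm T}(R-I)x\|_2=O(p^2/n+p/\sqrt n).$$
For the third term take $r=\min(q,5)$ and use $t^2/(1+t)\le t^{(r-1)/2}$ for $t\ge0$. Hölder's inequality bounds its $L^2$ norm by $Cn(p/n)^{(r-1)/2}$.

Both bounds are $o(p^{3/2}/\sqrt n)$. Moreover $\gamma^{\mathrm T}\bar R_m\gamma=\{1+o(1)\}|\gamma|^2$. The event $\|R\|>2$ is negligible by Lemma 1(a), since $|a|\le1$ and $\|R\|\le n^2$. Consequently
$$b=|\gamma|^2/n+o\big(|\gamma|^2/n+p^3/n^2+\sqrt p\big),\qquad E\tilde Q=p+b+o(1). \tag{B3}$$

For the fluctuation, now take $m=n-1$ and $x=x_n$. Put $s'=s-x$, $\beta=G_ms'$, $u=x^{\mathrm T}\beta$, $h=x^{\mathrm T}G_mx$ and $Q'=s'^{\mathrm T}\beta$. The Sherman–Morrison formula gives
$$\tilde Q=Q'+(h+2u-u^2)/(1+h).$$
With $\psi=x$, the part of $\tilde Q-U_\psi$ involving $x_n$ is therefore
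$$2x^{\mathrm T}(\beta-s'/n)+(h-2uh-u^2)/(1+h). \tag{B4}$$
The second term is at most $2(h+u^2)$ in absolute value. Its $L^2$ norm is $O(p/n)$, by Lemma 1(a) and $\big\||s'|\big\|_q\le C\sqrt{np}$.

For the first term, (B3) with $n-1$ observations gives $EQ'=p+o(p)$. We have $|\beta|^2\le\|R_m\|Q'/m$ and $Q'\le m$. So Lemma 1(a), with $\delta$ arbitrarily small, gives $E|\beta|^2\le\{1+o(1)\}p/m$. Hence
$$E|\beta-s'/m|^2=E|\beta|^2-2EQ'/m+p/m=o(p/n).$$

Thus (B4) has second moment $o(p/n)$, and the Efron–Stein inequality gives $\operatorname{var}(\tilde Q-U_\psi)=o(p)$. Since $Q-\tilde Q=o_P(1)$,
$$Q=p+b+U_\psi+o_P(\sqrt p).$$
In particular, $Q$ and $T_{\rm I}$ both equal $p+o_P(p)$.

Finally, $-\eta_jn\log(1-p/n)-p$ equals $\{1+o(1)\}p^2/(2n)$ for $j=1$, and $\{1+o(1)\}p^3/(12n^2)+o(1)$ for $j=2$. The mean value theorem and (B3) give
$$\frac{\eta_jT_{\rm I}-p}{\sqrt{2p}}=\frac{U_\psi}{\sqrt{2p}}+\vartheta_j+o_P(1+\vartheta_j).$$
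Here $\Gamma=I_p$, so Lemma 3 completes the proofs of Theorems 1 and 2. ∎

### B.3. Proof of Corollary 1

In this class $\Gamma=I_f$ and $V=2p$. If $p=o(n^{1-4/q})$, then (A1) gives $E(D^2;D^2>\epsilon np)=o(p)$ for every $\epsilon>0$. So (C1) holds and $\kappa\to0$, and sufficiency follows from Theorem 1.

Conversely, the normal law forces $p=o(n^{d_j})$. Suppose that $p\ge cn^{1-4/q}$ along a subsequence. On it take $x=(p+D)^{1/2}\theta$, where $\theta$ is uniform on the unit sphere and independent of
$$D=\begin{cases}\{2p(n-1)\}^{1/2}&\text{with probability }1/n,\\ -\{2p/(n-1)\}^{1/2}&\text{otherwise.}\end{cases}$$
Take the normal law for all other $n$.

Since $ED=0$ and $ED^2=2p$, the moments of $x$ up to order four are normal. Also
$$E|e^{\mathrm T}x|^q\le C\{1+n^{-1}(n/p)^{q/4}\}=O(1),$$
so (M) holds. But (C1) fails for $\epsilon=1$, and hence so does (1). ∎

## C. Proofs of the Lemmas

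### C.1. Proof of Lemma 1

(a) This is a standard truncation argument; compare Koltchinskii and Mendelson (2015). By (M), choose a constant $K$ such that $g_e(x)=\min\{(e^{\mathrm T}x)^2,K^2\}$ has mean at least $1-\delta/2$ for every unit vector $e$. Let
$$Z=\sup_{|e|=1}\Big\{Eg_e(x)-m^{-1}\sum_{i\le m}g_e(x_i)\Big\}.$$
Symmetrization and contraction give $EZ\le4K\sqrt{p/m}\le\delta/4$ for large $n$ and all $m\ge n/3$. The bounded differences inequality then gives $\operatorname{pr}(Z>\delta/2)\le\exp(-c_\delta m)$. These tools are in Boucheron, Lugosi and Massart (2013). The moment bounds follow because $\|R_m\|\le mn$ always.

(b) Put $\tilde R=mG_{m-1}$ and $h=x_m^{\mathrm T}G_{m-1}x_m$. Then
$$e^{\mathrm T}R_me=e^{\mathrm T}\tilde Re-m^{-1}(e^{\mathrm T}\tilde Rx_m)^2/(1+h).$$
Since $\|e^{\mathrm T}\tilde Rx_m\|_q=O(1)$, the Efron–Stein inequality gives the first bound. For the second, it suffices to show that
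$$(e^{\mathrm T}x_m)^2-(e^{\mathrm T}\tilde Rx_m)^2/(1+h)\to0$$
in $L^2$, uniformly in $e$ and $m$. This variable is bounded in $L^{q/2}$, so convergence in probability is enough. That follows from
$$Eh=O(p/m),\qquad (\tilde R-I)e=\tilde R(I-\tilde R^{-1})e,\qquad E|(\tilde R^{-1}-I)e|^2=O(p/m).$$

(c) We use the leave-one-out identity familiar from random matrix theory:
$$I-n^{-1}EG_{m+1}=\frac{m+1}m\,E\frac{R_mxx^{\mathrm T}}{1+h_m}.$$
Let $a_m=E(1+h_m)^{-1}=1-O(p/m)$, let $c_m=m/\{(m+1)a_m\}$, and let $\theta=\|\bar R_m-c_mI\|$. Since $E(R_mxx^{\mathrm T})=\bar R_m$, Hölder's inequality and (a) give
$$\theta\le C\|(1+h_m)^{-1}-a_m\|_2+C/m.$$
A standard deviation is at most the $L^2$ distance to any constant. Choosing the constant $(1+c_mp/m)^{-1}$, we get
$$\theta\le C\|\min(1,|h_m-c_mp/m|)\|_2+C/m.$$
Now
$$mh_m-c_mp=c_mD+x^{\mathrm T}(\bar R_m-c_mI)x+x^{\mathrm T}(R_m-\bar R_m)x.$$
By (b), $\theta\le C(\sqrt{v_m}+p\theta+p/\sqrt m)/m$. Since $p/m\to0$ and $p/\sqrt m\le\sqrt{v_m}$, the claim follows. ∎

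### C.2. Proof of Lemma 2

Hölder's inequality gives $\|E(xx^{\mathrm T};x\in\mathcal B)\|\le C\pi^{1-2/q}=o(n^{-1/2})$. So $M=\Sigma'-I$ satisfies $\|M\|=o(n^{-1/2})$, and $y_1$ is isotropic.

The pairs $(x_i,y_i)$ are independent and identically distributed. Consider the kernel obtained by evaluating $\operatorname{tr}(Y_1Y_2)/p$ on $x$ and on $y$ and subtracting. It is degenerate and bounded in $L^{q/2}$. It also tends to zero in probability. Indeed, $x_i=x_i'$ for $i=1,2$ with probability tending to one, while
$$x_1'^{\mathrm T}x_2'-y_1^{\mathrm T}y_2=y_1^{\mathrm T}My_2=o_P(1),\qquad |x_1'|^2-|y_1|^2=y_1^{\mathrm T}My_1=o_P(p).$$
Hence the kernel tends to zero in $L^2$, and $\|U(x)-U(y)\|_2=o(p)$.

Next,
$$T_0(x')-T_0(y)=n\{\operatorname{tr}M-\log\det(I+M)\}+\sum_i(y_i^{\mathrm T}My_i-\operatorname{tr}M).$$
The first term is $O(np\|M\|^2)=o(p)$. The second is centred, with variance $O(np^2\|M\|^2)=o(p^2)$.

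Finally, $\phi^{1/2}$ is Lipschitz on $[-1/2,\infty)$. The triangle inequality in $\mathbb R^n$ therefore gives
$$\big\{\Xi(x')^{1/2}-\Xi(y)^{1/2}\big\}^2\le Cn^{-1}\sum_i(y_i^{\mathrm T}My_i)^2.$$
The right side has mean $o(p^2/n)=o(p)$. ∎

### C.3. Proof of Lemma 3

The variance formula follows from orthogonality of the summands indexed by distinct unordered pairs. For martingale differences, Burkholder's and Minkowski's inequalities give $\|\sum_kd_k\|_r^2\le C_r\sum_k\|d_k\|_r^2$. Apply this to $d_k=\sum_{i<k}\langle\psi_i,\psi_k\rangle$, and then to each $d_k$ conditionally on $\psi_k$. This proves the $L^r$ bound.

For the limit we use Hall (1984, Theorem 1). Let $H_n$ be a symmetric degenerate kernel with integral operator $\mathcal H_n$, and suppose that
$$\frac{\operatorname{tr}\mathcal H_n^4+n^{-1}EH_n^4}{(EH_n^2)^2}\to0.$$
Then $\sum_{i<k}H_n(\psi_i,\psi_k)$, divided by $(n^2EH_n^2/2)^{1/2}$, tends to $N(0,1)$.

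The kernel $K_n=\langle\psi_1,\psi_2\rangle/\sqrt f$ satisfies $EK_n^2\to1$. Its operator norm is
$$\|\Gamma\|/\sqrt f\le(1+\|\Gamma-I_f\|_F)/\sqrt f\to0.$$
Let $H_n$ be the degenerate Hoeffding projection of $K_n1(|K_n|\le n^{1/8})$. Since $r>2$, we have $\|H_n-K_n\|_2\to0$. So $EH_n^2\to1$ and $\|\mathcal H_n\|\to0$, whence $\operatorname{tr}\mathcal H_n^4\le\|\mathcal H_n\|^2EH_n^2\to0$. Also $|H_n|\le4n^{1/8}$, so $n^{-1}EH_n^4\to0$.

Hall's theorem therefore applies to $H_n$. Replacing $H_n$ by $K_n$ changes the normalized sum by $o(1)$ in $L^2$. ∎
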